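\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ou}{\bar u}
\newcommand{\oy}{\bar y}
\newcommand{\ovp}{\bar\varphi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\title{\bf Necessary and Sufficient Conditions\\ for H\"older Stability of Bang-Bang Controls\\
of Semilinear Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

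\begin{document}
\maketitle

\noindent{\bf Abstract.} We study H\"older stability in $L^1$ of KKT points of semilinear
elliptic control problems without control cost, in dimension at most three, under linear
$L^2$-perturbations of the state and adjoint equations. We prove that stability with exponent
$\theta\in(0,1]$ forces a growth condition of order $2/\theta+3/2$, and that the constant $3/2$
cannot be lowered for $\theta=1$ in the class of Lipschitz domains. Under a standard second-order
condition and for uniformly separated control bounds, we deduce that H\"older stability holds if and
only if the control is bang-bang and the set where it equals the upper bound has finite fractional
perimeter of some order.

\section{Introduction}

This paper determines which bang-bang controls of semilinear elliptic equations are H\"older
stable under linear perturbations. The reference problem is
\begin{equation}\label{P}
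\begin{cases}
 \text{Minimize}\quad J(u)=\displaystyle\int_\Omega L\big(x,y_u(x)\big)\,dx\\
 \text{subject to}\quad u\in\Uad:=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\ \text{a.e.}\},
\end{cases}
\end{equation}
with the state $y_u$ given by
\begin{equation}\label{State}
 Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.
\end{equation}
For $e=(e_J,e_y)\in E:=L^2(\Omega)\times L^2(\Omega)$, the perturbed problem is
\begin{equation}\label{Pe}
\begin{cases}
 \text{Minimize}\quad \mJ(u,e)=J(u+e_y)+(e_J,y_{u+e_y})_{L^2(\Omega)}\\
 \text{subject to}\quad u\in\Uad.
\end{cases}
\end{equation}
Let $\ou$ be a local solution of \eqref{P} with adjoint state $\ovp$. Qui and Wachsmuth
\cite[Theorem~4.5]{QW} showed that the KKT points $u_e$ of \eqref{Pe} near $\ou$ satisfy
\begin{equation}\label{Hol}
 \|u_e-\ou\|_{L^1(\Omega)}\le\varrho\|e\|_E^\theta
\end{equation}
with $\theta=\gamma$, provided that the second-order condition of Casas \cite{Cas} holds and
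\begin{equation}\label{Meas}
 \big|\{x\in\Omega:|\ovp(x)|\le t\}\big|\le Kt^\gamma,\quad\forall t>0.
\end{equation}
They left open the problem of finding necessary conditions for \eqref{Hol}.

We answer this question under their standing assumptions \textbf{(A1)}--\textbf{(A3)}. The
central result, Theorem~\ref{ThmNec}, needs no second-order condition. It states that \eqref{Hol}
with $\theta\in(0,1]$ implies
\begin{equation}\label{Gintro}
 J'(\ou)(u-\ou)+\|z_{u-\ou}\|^2_{L^2(\Omega)}\ge\kappa\|u-\ou\|^q_{L^1(\Omega)},
 \quad\forall u\in\Uad,
\end{equation}
with $q=2/\theta+3/2$, where $z_{u-\ou}$ is the linearized state. Conversely, \eqref{Gintro} and a
second-order condition give \eqref{Hol} with $\theta=2/q$. This contains the theorem of \cite{QW}
and raises its exponent when $\gamma<1$; see Remark~\ref{RemQW}. If the second-order condition
holds and $\beta-\alpha$ is bounded away from zero, we arrive at a criterion in which the adjoint
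state no longer appears: \emph{the KKT points are H\"older stable if and only if $\ou$ is bang-bang
and $\{\ou=\beta\}$ has finite fractional perimeter of some order}; see Theorem~\ref{ThmMain}.
For minimizers over a fixed ball around $\ou$, Theorem~\ref{ThmMin} shows without any second-order
condition that H\"older stability is equivalent to growth of $J$ of finite order in $L^1(\Omega)$.
Two examples address the sharpness of the exponents.

Sufficient conditions weaker than those of \cite{QW} are known. Dom\'inguez Corella, Jork, and
Veliov \cite{DJV} assume that $J'(\ou)v+J''(\ou)v^2$ grows like $\|v\|_{L^1(\Omega)}^q$, for a
restricted range of $q$, and obtain the exponent $1/(q-1)$ for a larger class of perturbations.
Casas, Dom\'inguez Corella, and Jork \cite{CDJ} prove Lipschitz stability of the states under a
second-order condition of the form used here, and of the controls under a stronger one. Criteria
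for verifying the second-order condition are given in \cite{FJ}.

In the converse direction, Dom\'inguez Corella and G.~Wachsmuth \cite{DW} show that qualitative
stability under perturbations $\int_\Omega\zeta u\,dx$, $\zeta\in L^\infty(\Omega)$, requires the
bang-bang property. Dom\'inguez Corella and L\^e \cite{DL} characterize growth in a norm by stability
under linear perturbations that are small in the dual norm, with an application to second-order
conditions for a tracking problem. For the $L^1$-norm of the control, these duality arguments need
arbitrary bounded perturbations of the switching function. In \eqref{Pe}, however, the switching
function changes only by solutions of an elliptic equation with right-hand side in $L^2(\Omega)$.
The outcome is also different: Lipschitz stability does not imply quadratic growth
(Example~\ref{ExCantor}). We construct destabilizing perturbations by means of the Borsuk--Ulam
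theorem. Converse results for convergence rates of regularization methods, a related question, can
be found in \cite{vD} and, in terms of Besov spaces, in \cite{HW}.

\section{Preliminaries}

Let $N\in\{1,2,3\}$ and $\alpha,\beta\in L^\infty(\Omega)$ with $\alpha\le\beta$. Let
$f,L:\Omega\times\R\to\R$ be Carath\'eodory functions, twice continuously differentiable in $y$,
and fix $\bar p\ge1$ with $\bar p>N/2$. The following assumptions hold throughout the paper.

\textbf{(A1)} $f(\cdot,0)\in L^{\bar p}(\Omega)$ and $f_y\ge0$. On each set $\Omega\times[-M,M]$,
the functions $f_y$ and $f_{yy}$ are bounded, and $f_{yy}$ is uniformly continuous in $y$,
uniformly in $x$.

\textbf{(A2)} $L(\cdot,0)\in L^1(\Omega)$. On each set $\Omega\times[-M,M]$, the function $|L_y|$
is dominated by an element of $L^{\bar p}(\Omega)$, and $L_{yy}$ is bounded and uniformly
continuous in $y$, uniformly in $x$.

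\textbf{(A3)} $\Omega\subset\R^N$ is a bounded Lipschitz domain with boundary $\Gamma$, and
$Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ has coefficients $a_{ij}\in C(\bar\Omega)$
and ellipticity constant $\lambda_A>0$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the inner product of
$L^2(\Omega)$, and $\|e\|_E=\|e_J\|_2+\|e_y\|_2$. If $0\le a_0\in L^\infty(\Omega)$, then the solution
$z\in H^1_0(\Omega)$ of $Az+a_0z=g$, or of $A^*z+a_0z=g$, is continuous and satisfies
\begin{equation}\label{Lin}
 \|z\|_\infty\le C\|g\|_p,\qquad\|z\|_2\le C\|g\|_1,\qquad
 g\in L^p(\Omega),\ p\in\{2,\bar p\},
\end{equation}
with $C$ independent of $a_0$. The map $u\mapsto y_u$ is of class $\mathcal C^2$ from $L^2(\Omega)$
to $H^1_0(\Omega)\cap C(\bar\Omega)$ and takes weakly convergent sequences to convergent ones.
For these facts see \cite[Section~2]{CDJ} and \cite[Chapter~4]{Tro}; they are elementary if $N=1$.

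A control $u_e\in\Uad$ is a \emph{KKT point} for $e$ if, with $y=y_{u_e+e_y}$, the solution
$\varphi\in H^1_0(\Omega)$ of
\begin{equation}\label{Adj}
 A^*\varphi+f_y(x,y)\varphi=L_y(x,y)+e_J
\end{equation}
satisfies
\begin{equation}\label{VI}
 (\varphi,u-u_e)\ge0,\quad\forall u\in\Uad.
\end{equation}
Local solutions of \eqref{Pe} are KKT points. \emph{From now on $\ou$ is a fixed KKT point for $e=0$},
with state $\oy$ and adjoint state $\ovp$. The letters $C$ and $c$ denote positive constants that
depend only on the data, on $\ou$, and on the constants in the hypotheses.

Put $\mA=A+f_y(\cdot,\oy)$ with Dirichlet boundary conditions, and $S=\mA^{-1}$, so that $Sv=z_v$.
The operator $S$ is compact and injective on $L^2(\Omega)$, and
\[
 \ell(v):=J'(\ou)v=(\ovp,v),\qquad J''(\ou)v^2=(FSv,Sv),
\]
where $F=L_{yy}(\cdot,\oy)-\ovp f_{yy}(\cdot,\oy)$. Every $v\in\mV:=\Uad-\ou$ satisfies
\begin{equation}\label{Vprop}
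 \ovp v\ge0\ \text{ a.e.},\qquad\|v\|_2^2\le C\|v\|_1.
\end{equation}
Nash's estimate $\|e^{-t\mA^*}\xi\|_\infty\le Ct^{-N/4}\|\xi\|_2$ holds for all $t>0$; see
\cite[Chapter~6]{Ouh}. Applying it to
$S^*\xi=e^{-t\mA^*}S^*\xi+\int_0^te^{-s\mA^*}\xi\,ds$ with $t=k^{-2}$, we get
\begin{equation}\label{Agmon}
 \|S^*\xi\|_\infty\le C\big(k^{N/2}\|S^*\xi\|_2+k^{N/2-2}\|\xi\|_2\big),
 \quad\forall\xi\in L^2(\Omega),\ k>0.
\end{equation}
Functions on $\Omega$ are extended by zero, and
\[
 \omega(g,r):=\sup_{|a|\le r}\|g(\cdot+a)-g\|_{L^1(\R^N)}.
\]
Since $\Gamma$ is Lipschitz,
\begin{equation}\label{Strip}
 \omega(\chi_\Omega,r)\le\big|\{x\in\R^N:\dist(x,\Gamma)\le r\}\big|\le Cr,\quad0<r\le1.
\end{equation}
We also need some standard linearization estimates; compare \cite[Lemma~2.7]{CDJ}.

\begin{Lemma}\label{LemLin}
Let $v\in\mV$, $\|e_y\|_2\le1$, $y=y_{\ou+v+e_y}$, and $z=S(v+e_y)$. Then
\begin{gather}
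 \|y-\oy\|_\infty\le C\|v+e_y\|_2,\qquad
 \|y-\oy-z\|_2\le C\|y-\oy\|_\infty\|z\|_2,\label{Lin1}\\
 \|\mA(y-\oy-z)\|_1\le C\|y-\oy\|_2^2,\qquad
 c\|z\|_2\le\|y-\oy\|_2\le C\|z\|_2,\label{Lin2}\\
 |J(\ou+v)-J(\ou)-\ell(v)|\le C\|Sv\|_2^2.\label{Lin3}
\end{gather}
\end{Lemma}
\begin{proof}
With $a_0=\int_0^1f_y(\cdot,\oy+t(y-\oy))\,dt$ we have $(A+a_0)(y-\oy)=v+e_y$, which gives the first
estimate. Hence $y$ is uniformly bounded, and $a_1:=f_y(\cdot,\oy)-a_0$ satisfies
$|a_1|\le C|y-\oy|$. The rest of \eqref{Lin1}--\eqref{Lin2} follows from \eqref{Lin} and
\[
 (A+a_0)(y-\oy-z)=a_1z,\qquad\mA(y-\oy-z)=a_1(y-\oy).
\]
For $e_y=0$, Taylor's formula and the equation for $\ovp$ show that $J(\ou+v)-J(\ou)$ differs from
$(\ovp,\mA(y-\oy))$ by at most $C\|y-\oy\|_2^2$. Thus \eqref{Lin2} implies \eqref{Lin3}.
\end{proof}

\section{Growth conditions for bang-bang controls}

Our second-order condition is \cite[Assumption~3.4]{CDJ}, localized in $L^2(\Omega)$.

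\textbf{(SOC)} There are $\delta,\eta_0>0$ such that
$J'(\ou)v+J''(\ou)v^2\ge\delta\|Sv\|_2^2$ for all $v\in\mV$ with $\|v\|_2\le\eta_0$.

\begin{Remark}\label{RemCasas}
The condition used in \cite{Cas,QW} is $J''(\ou)v^2\ge\delta\|Sv\|_2^2$ for all $v\in L^2(\Omega)$
with $v\ge0$ on $\{\ou=\alpha\}$, $v\le0$ on $\{\ou=\beta\}$, and $v=0$ on $\{|\ovp|>\tau\}$, for some
$\delta,\tau>0$. It is known to imply \textbf{(SOC)}. Indeed, let $v\in\mV$ and
$w=v\chi_{\{|\ovp|>\tau\}}$. Applying the condition to $v-w$ and using Young's inequality gives
$J''(\ou)v^2\ge\frac\delta4\|Sv\|_2^2-C\|Sw\|_2^2$. Since
$\|Sw\|_2^2\le C\|w\|_1^2\le C\|v\|_1\ell(v)$, the last term is absorbed by $\ell(v)$ for small $v$.
\end{Remark}

In place of \eqref{Meas} we consider the following two conditions, where $q\ge2$ and $0<s\le1$.

\textbf{(G.$q$)} There is $\kappa>0$ such that
\[
 Q(v):=\ell(v)+\|Sv\|_2^2\ge\kappa\|v\|_1^q,\quad\forall v\in\mV.
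\]

\textbf{(P.$s$)} There are a measurable set $D\subset\Omega$ and $K>0$ such that $\ou=\beta$ on $D$,
$\ou=\alpha$ on $\Omega\setminus D$, and $\omega(\chi_D,r)\le Kr^s$ for $0<r\le1$.

The fractional perimeter of order $s\in(0,1)$ of $D$ is
$\int_D\int_{\R^N\setminus D}|x-x'|^{-N-s}dx'dx$. By the embeddings
$W^{s,1}\subset B^s_{1,\infty}\subset W^{s',1}$ for $0<s'<s<1$, condition \textbf{(P.$s$)} holds for
some $s$ exactly when $\ou$ is bang-bang and $D$ can be chosen with finite fractional perimeter of
some order. For a bang-bang control we put $\sigma=\chi_\Omega-2\chi_D$. Then
\begin{equation}\label{Sigma}
 \|v\|_1=(\sigma,v),\quad\forall v\in\mV.
\end{equation}
The growth estimate in the next statement is due to \cite[Proposition~2.7]{CWW} and
\cite[Proposition~3.2]{QW}.

\begin{Proposition}\label{PropMeas}
If \eqref{Meas} holds with some $K,\gamma>0$, then $\gamma\le1$, and {\rm\textbf{(G.$q$)}} holds with
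$q=1+1/\gamma$.
\end{Proposition}
\begin{proof}
For $v\in\mV$ we have $\ell(v)\ge t(\|v\|_1-Ct^\gamma)$, and we choose $Ct^\gamma=\|v\|_1/2$.
Next, testing the adjoint equation with $T=\max\{-t,\min\{t,\ovp\}\}$ gives
$\|\nabla T\|_2^2\le Ct$. As $\ovp\ne0$, Poincar\'e's inequality and \eqref{Meas} yield
$ct\le\|T\|_1\le C\|\nabla T\|_1\le Ct^{(1+\gamma)/2}$ for small $t$. Hence $\gamma\le1$.
\end{proof}

The following theorem compares the two conditions.

\begin{Theorem}\label{ThmGP}
Let {\rm\textbf{(A1)}--\textbf{(A3)}} hold.
\begin{itemize}
\item[\rm(i)] {\rm\textbf{(P.$s$)}} implies {\rm\textbf{(G.$q$)}} with $q=1+4/s$.
\item[\rm(ii)] If $\operatorname{ess\,inf}(\beta-\alpha)>0$, then {\rm\textbf{(G.$q$)}} implies
{\rm\textbf{(P.$s$)}} with $s=2/q$.
\end{itemize}
\end{Theorem}

Its proof rests on two lemmas, both of which are used again in Section~\ref{SecStab}. The first is
known; see \cite{Vis} and \cite[Section~2.2]{DW}.

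\begin{Lemma}\label{LemBB}
If $\ou$ is bang-bang, $v_n\in\mV$, and $\|Sv_n\|_2\to0$, then $\|v_n\|_2\to0$. If $\ou$ is not
bang-bang, then for every $\eta>0$ there are $v_n\in\mV$ such that $\|v_n\|_2\le\eta$,
$\ell(v_n)=0$, $\|Sv_n\|_2\to0$, and $\|v_n\|_1$ is a positive constant.
\end{Lemma}
\begin{proof}
In the first case $v_n\rightharpoonup0$ because $S$ is injective, and \eqref{Sigma} and
\eqref{Vprop} apply. In the second case $B=\{\alpha+t\le\ou\le\beta-t\}$ has positive measure for
small $t>0$, and $\ovp=0$ a.e.\ on $B$. Take $v_n=t\chi_B\sgn\sin(nx_1)\rightharpoonup0$.
\end{proof}

The second lemma is a splitting of the kind familiar from real interpolation, adapted to $\mA$.

\begin{Lemma}\label{LemSmooth}
Let $g:\Omega\to[-1,1]$ be measurable, $0<r\le1$, and $\mu=r+\omega(g,r)$. There is
$\xi\in L^2(\Omega)$ such that $h=S^*\xi$ satisfies
\begin{equation}\label{Smooth}
 |h|\le1,\qquad\|h-g\|_2+r^2\|\xi\|_2\le C\mu^{1/2}.
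\end{equation}
Consequently,
\begin{equation}\label{Interp}
 |(g,w)|\le C\mu^{1/2}\big(r^{-2}\|Sw\|_2+\|w\|_2\big),\quad\forall w\in L^2(\Omega).
\end{equation}
\end{Lemma}
\begin{proof}
For $|a|\le r$ we have $\|g(\cdot+a)-g\|^2_{L^2(\R^N)}\le2\mu$. Hence the mollification $g_r$ of $g$
with radius $r$ satisfies $|g_r|\le1$ and $\|g_r-g\|_2+r\|\nabla g_r\|_2\le C\mu^{1/2}$. By
\eqref{Strip}, the function $\psi=g_r\min\{1,\dist(\cdot,\Gamma)/r\}\in H^1_0(\Omega)$ satisfies the
same estimates. Let $h\in H^1_0(\Omega)$ solve $h+r^2\mA^*h=g$. The weak maximum principle gives
$|h|\le1$. Testing with $h-\psi$, we get
\[
 \|h-\psi\|_2^2+r^2\lambda_A\|\nabla(h-\psi)\|_2^2
 \le\|g-\psi\|_2\|h-\psi\|_2+Cr^2\|\nabla\psi\|_2\|\nabla(h-\psi)\|_2.
\]
Thus $\|h-\psi\|_2\le C\mu^{1/2}$, and \eqref{Smooth} holds with $\xi=r^{-2}(g-h)$. Finally,
$(g,w)=(\xi,Sw)+(g-h,w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmGP}]
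(i) Let $v\in\mV$ and $m=\|v\|_1>0$. Put $r=(c_1m)^{1/s}$, where $c_1>0$ is so small that $r\le1$
for all $v\in\mV$. By \eqref{Strip}, $r+\omega(\sigma,r)\le Cc_1m$. So \eqref{Sigma} and
\eqref{Interp} give
\[
 m\le C(c_1m)^{1/2}\big(r^{-2}\|Sv\|_2+m^{1/2}\big)
\]
with $C$ independent of $c_1$. For small $c_1$ the last term is absorbed, and
$\|Sv\|_2\ge cm^{1/2+2/s}$.

(ii) By Lemma~\ref{LemBB}, $\ou$ is bang-bang. Put $b=\beta-\alpha$. For $0<r\le1$ let
$\psi\in H^1_0(\Omega)$ solve $b\psi+r^2\mA\psi=b\sigma$. Then $|\psi|\le1$. The function
$v=\frac b2(\sigma-\psi)$ belongs to $\mV$, since $\ou+v=\frac{\alpha+\beta}2-\frac b2\psi$. Moreover,
\[
 Sv=\frac{r^2}2\psi,\qquad\ell(v)=\frac{r^2}2\int_\Omega L_y(x,\oy)\psi\,dx.
\]
Hence $Q(v)\le Cr^2$ and $\|v\|_1\le Cr^{2/q}$. We also have $\|\sigma-\psi\|_2^2\le C\|v\|_1$ and
$r^2\lambda_A\|\nabla\psi\|_2^2\le2(v,\psi)\le2\|v\|_1$. As $\sigma$ is integer-valued, it follows that
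\[
 \omega(\chi_D,r)\le\sup_{|a|\le r}\|\sigma(\cdot+a)-\sigma\|^2_{L^2(\R^N)}
 \le\big(2\|\sigma-\psi\|_2+r\|\nabla\psi\|_2\big)^2\le Cr^{2/q}.\qedhere
\]
\end{proof}

\section{Characterizations of H\"older stability}\label{SecStab}

We treat KKT points first, then minimizers, and finally the sharpness of the exponents.

\subsection{Stability of KKT points}

\begin{Definition}
Let $\theta\in(0,1]$. The control $\ou$ is \emph{$\theta$-stable} if there are $\eta,\varrho>0$ such that
\eqref{Hol} holds for every $e\in E$ and every KKT point $u_e$ for $e$ with $\|u_e-\ou\|_2\le\eta$.
\end{Definition}

Since $\Uad$ is bounded, only small $e$ matter, and an estimate with exponent larger than one implies
$1$-stability. Subtracting the equation for $\ovp$, we see that \eqref{Adj} is equivalent to
\begin{equation}\label{Xi}
 \varphi=\ovp+S^*\xi,\qquad\xi=e_J+F_{y,\varphi}\,(y-\oy),
\end{equation}
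where $F_{y,\varphi}=\int_0^1\big(L_{yy}(\cdot,y_t)-\varphi f_{yy}(\cdot,y_t)\big)dt$ and
$y_t=\oy+t(y-\oy)$.

The sufficient condition is a short consequence of the Lipschitz stability of the states, for which we
follow the idea of \cite[Section~4]{CDJ}.

\begin{Theorem}\label{ThmSuf}
Let {\rm\textbf{(A1)}--\textbf{(A3)}}, {\rm\textbf{(SOC)}}, and {\rm\textbf{(G.$q$)}} hold. Then $\ou$
is $(2/q)$-stable.
\end{Theorem}
\begin{proof}
Let $u_e=\ou+v$ be a KKT point with $\|v\|_2,\|e\|_E\le\eta\le\min\{1,\eta_0\}$. Its state $y$ and
adjoint state $\varphi$ are uniformly bounded. By \eqref{Xi} and Lemma~\ref{LemLin},
\[
 \|\xi\|_2\le C(\|e\|_E+\|Sv\|_2),\qquad\|y-\oy\|_\infty+\|\varphi-\ovp\|_\infty\le C\eta,
\]
and $\|y-\oy-Sv\|_2\le C\|e\|_E+C\eta\|Sv\|_2$. In particular $\|F_{y,\varphi}-F\|_\infty\to0$
uniformly as $\eta\to0$. For small $\eta$ we therefore have
$\|\xi-FSv\|_2\le C\|e\|_E+\frac\delta2\|Sv\|_2$. Taking $u=\ou$ in \eqref{VI} gives
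$\ell(v)\le-(\xi,Sv)$, and so
\[
 \delta\|Sv\|_2^2\le\ell(v)+(FSv,Sv)\le C\|e\|_E\|Sv\|_2+\tfrac\delta2\|Sv\|_2^2.
\]
Hence $\|Sv\|_2+\|\xi\|_2\le C\|e\|_E$, and $\kappa\|v\|_1^q\le Q(v)\le C\|e\|_E^2$.
\end{proof}

\begin{Remark}\label{RemQW}
Under the hypotheses of \cite[Theorem~4.5]{QW}, Remark~\ref{RemCasas} and
Proposition~\ref{PropMeas} show that Theorem~\ref{ThmSuf} applies. It gives the exponent
$2\gamma/(1+\gamma)\ge\gamma$, with strict inequality unless $\gamma=1$.
\end{Remark}

We turn to the converse.

\begin{Theorem}\label{ThmNec}
Let {\rm\textbf{(A1)}--\textbf{(A3)}} hold and let $\ou$ be $\theta$-stable, $\theta\in(0,1]$. Then
$\ou$ is bang-bang, and {\rm\textbf{(G.$q$)}} holds with
\[
 q=\frac2\theta+\frac32.
\]
It suffices to assume stability for perturbations with $e_y=0$.
\end{Theorem}

Two lemmas prepare the proof. The first produces KKT points from a linear variational inequality.

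\begin{Lemma}\label{LemKKT}
Let $w\in\mV$ and $\|\xi\|_2\le1$ satisfy
\begin{equation}\label{LinVI}
 (\ovp+S^*\xi,w'-w)\ge0,\quad\forall w'\in\mV.
\end{equation}
Then $\ou+w$ is a KKT point for some $e=(e_J,0)$ with $\|e_J\|_2\le C(\|\xi\|_2+\|Sw\|_2)$.
\end{Lemma}
\begin{proof}
Put $y=y_{\ou+w}$ and $\varphi=\ovp+S^*\xi$, and define $e_J$ by \eqref{Xi}. Then \eqref{Adj} and
\eqref{VI} hold. The function $F_{y,\varphi}$ is uniformly bounded, so the estimate follows from
\eqref{Lin2}.
\end{proof}

The second lemma selects a part of a given variation $v$. This part has a small effect on the state, but
it is detected by a sign pattern whose interfaces have controlled area. Obtaining signs from the
Borsuk--Ulam theorem is the idea behind the polynomial ham sandwich theorem \cite{ST} and the
Hobby--Rice theorem \cite{HR}.

\begin{Lemma}\label{LemSign}
Let $v\in\mV$, $m=\|v\|_1>0$, and let $k\ge1$ be an integer. There are a measurable function
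$g:\Omega\to\{-1,1\}$ and $\hat v\in\mV$ with $\hat v(x)\in\{0,v(x)\}$ a.e.\ such that
\[
 (g,\hat v)\ge\frac m2,\qquad\|S\hat v\|_2\le\|Sv\|_2+Cmk^{-2},\qquad
 \omega(g,r)\le Ckr\quad(0<r\le1).
\]
The constant $C$ is independent of $v$, $k$, and $r$.
\end{Lemma}
\begin{proof}
Let $\nu$ be the measure $|v|\,dx$. In the grid of cubes of side $1/k$, at most $Ck^N$ cubes meet
$\Omega$. Let $X_0$ be the closed subspace of all $\xi\in L^2(\Omega)$ for which $S^*\xi$ has mean
zero on each cube. For $\xi\in X_0$ and $h=S^*\xi$, Poincar\'e's inequality on the cubes gives
\[
 \lambda_Ak^2\|h\|_2^2\le\lambda_A\|\nabla h\|_2^2\le\|\xi\|_2\|h\|_2.
\]
By \eqref{Agmon}, for every $x\in\Omega$ the functional $\xi\mapsto(S^*\xi)(x)$ has norm at most
$Ck^{N/2-2}$ on $X_0$. For an orthonormal basis $(\xi_j)$ of $X_0$ this yields
\[
 \sum_j\int_\Omega|S^*\xi_j|^2\,d\nu\le Cmk^{N-4}.
\]
Thus $S^*:X_0\to L^2(\nu)$ is a Hilbert--Schmidt operator, and the square of its $(k^N+1)$-th singular
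value is at most $Cmk^{-4}$. Let $X$ be the orthogonal complement in $X_0$ of the first $k^N$ singular
vectors. Then $X$ has codimension $n\le Ck^N$ in $L^2(\Omega)$, and
\begin{equation}\label{Width}
 \int_\Omega|S^*\xi|\,d\nu\le m^{1/2}\|S^*\xi\|_{L^2(\nu)}\le Cmk^{-2}\|\xi\|_2,\quad\forall\xi\in X.
\end{equation}

Let $\zeta_1,\dots,\zeta_n$ be a basis of $X^\perp$. Choose an integer $l\le Ck$ with $(l+1)^N>n$. On
the unit sphere of the $(l+1)^N$-dimensional space of polynomials of degree at most $l$ in each
variable, consider the map
\[
 P\mapsto\Big(\int_\Omega\sgn(P)\,S^*\zeta_i\,d\nu\Big)_{i=1}^n\in\R^n.
\]
It is odd. It is continuous by dominated convergence, since a nonzero polynomial vanishes only on a
null set. By the Borsuk--Ulam theorem it has a zero $P$. Put $g=\sgn P$ on $\Omega$, with $g=1$ where
$P=0$. Then $z=S(g|v|)$ is orthogonal to all $\zeta_i$, so $z\in X$. From
$\|z\|_2^2=\int_\Omega g\,S^*z\,d\nu$ and \eqref{Width} we obtain $\|z\|_2\le Cmk^{-2}$.

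After replacing $g$ by $-g$ if necessary, we have $(g,v)\ge0$. The function
$\hat v=\frac12(v+g|v|)$ takes the values $0$ and $v(x)$ only, and it satisfies the first two
inequalities. On almost every line parallel to a coordinate axis, $P$ changes sign at most $l$ times.
Together with \eqref{Strip}, this gives $\|g(\cdot+a)-g\|_{L^1(\R^N)}\le Ck|a|$ for $|a|\le1$ and $a$
parallel to an axis. The triangle inequality gives the same bound for arbitrary directions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmNec}]
Suppose that $\ou$ is not bang-bang. The functions $v_n$ of Lemma~\ref{LemBB} satisfy \eqref{LinVI}
with $\xi=0$. By Lemma~\ref{LemKKT}, the controls $\ou+v_n$ are KKT points for perturbations tending
to zero, contrary to \eqref{Hol}. So $\ou$ is bang-bang.

Since $Q(tv)\le Q(v)$ for $v\in\mV$ and $0\le t\le1$, it is enough to prove the growth estimate for
$0<m:=\|v\|_1\le m_0$. The numbers $m_0,c_0,c_1\in(0,1]$ will be chosen below, and the constants $C$
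in this proof do not depend on them. Put
\[
 \varepsilon=c_0m^{1/\theta}\le m,\qquad k=\big\lceil(m/\varepsilon)^{1/2}\big\rceil,
 \qquad\text{so that}\quad\frac m\varepsilon\le k^2\le\frac{4m}\varepsilon.
\]
If $Q(v)\ge\varepsilon^2$, there is nothing to prove. Assume $Q(v)<\varepsilon^2$, and take $g$ and
$\hat v$ from Lemma~\ref{LemSign}. Then $\|S\hat v\|_2\le C\varepsilon$, and
$\ell(\hat v)\le\ell(v)\le\varepsilon^2$ by \eqref{Vprop}.

Let $w$ minimize the continuous convex functional
\[
 w\mapsto\ell(w)+\varepsilon\|S(w-\hat v)\|_2
\]
over the weakly compact convex set $\mV$. Comparing $w$ with $\hat v$ and using $\ell(w)\ge0$, we get
\begin{equation}\label{Close}
 \|S(w-\hat v)\|_2\le\frac{\ell(v)}\varepsilon\le\varepsilon.
\end{equation}
In particular, $\|Sw\|_2\le C\varepsilon\le Cm_0$. By Lemma~\ref{LemBB} we can fix $m_0$ so small that
this implies $\|w\|_2\le\eta$. The optimality condition for $w$ is \eqref{LinVI} with some $\xi$
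satisfying $\|\xi\|_2\le\varepsilon$. By Lemma~\ref{LemKKT}, $\ou+w$ is a KKT point for some
$e=(e_J,0)$ with $\|e\|_E\le C\varepsilon$. Stability gives
\[
 \|w\|_1\le\varrho(Cc_0)^\theta m\le\frac m4
\]
once $c_0$ is fixed small enough. Consequently, $(g,\hat v-w)\ge m/4$ and
$\|\hat v-w\|_2\le Cm^{1/2}$.

Now apply \eqref{Interp} to $\hat v-w$ with $r=c_1m/k$, for which $r+\omega(g,r)\le Cc_1m$. In view
of \eqref{Close},
\[
 \frac m4\le C(c_1m)^{1/2}\Big(\frac{\ell(v)}{\varepsilon r^2}+m^{1/2}\Big).
\]
Fixing $c_1$ small enough to absorb the last term, we conclude that
\[
 Q(v)\ge\ell(v)\ge c\,\varepsilon m^{5/2}k^{-2}\ge c\,\varepsilon^2m^{3/2}
 \ge c\,m^{2/\theta+3/2}.\qedhere
\]
\end{proof}

Theorems~\ref{ThmGP}, \ref{ThmSuf}, and \ref{ThmNec} together give the announced characterization.

\begin{Theorem}\label{ThmMain}
Let {\rm\textbf{(A1)}--\textbf{(A3)}} and {\rm\textbf{(SOC)}} hold. The following are equivalent:
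\begin{itemize}
\item[\rm(a)] $\ou$ is $\theta$-stable for some $\theta\in(0,1]$;
\item[\rm(b)] {\rm\textbf{(G.$q$)}} holds for some $q\ge2$.
\end{itemize}
If $\operatorname{ess\,inf}(\beta-\alpha)>0$, they are also equivalent to:
\begin{itemize}
\item[\rm(c)] $\ou$ is bang-bang, and $\{\ou=\beta\}$ has finite fractional perimeter of some order.
\end{itemize}
In this case, {\rm\textbf{(P.$s$)}} implies $\theta$-stability with $\theta=2s/(4+s)$, and
$\theta$-stability implies {\rm\textbf{(P.$s$)}} with $s=4\theta/(4+3\theta)$.
\end{Theorem}

\subsection{Stability of solutions without second-order conditions}

Fix $\eta>0$ and put $\Uad^\eta=\{u\in\Uad:\|u-\ou\|_2\le\eta\}$. The functional $\mJ(\cdot,e)$ is
weakly sequentially continuous, so it attains its minimum on $\Uad^\eta$ for every $e\in E$.

\begin{Theorem}\label{ThmMin}
Let {\rm\textbf{(A1)}--\textbf{(A3)}} hold. The following are equivalent:
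\begin{itemize}
\item[\rm(a)] there are $\theta\in(0,1]$ and $\varrho>0$ such that \eqref{Hol} holds for every
$e\in E$ and every global minimizer $u_e$ of $\mJ(\cdot,e)$ on $\Uad^\eta$;
\item[\rm(b)] there are $p\ge1$ and $\kappa>0$ such that $J(u)\ge J(\ou)+\kappa\|u-\ou\|_1^p$ for all
$u\in\Uad^\eta$.
\end{itemize}
Moreover, {\rm(a)} implies {\rm\textbf{(G.$q$)}} with $q=2/\theta+3$.
\end{Theorem}
\begin{proof}
For $\|e\|_E\le1$ we have $|\mJ(u,e)-J(u)|\le C\|e\|_E$ on $\Uad$. Hence (b) gives
$\kappa\|u_e-\ou\|_1^p\le C\|e\|_E$, and (a) follows.

Assume (a). The case $e=0$ shows that $\ou$ minimizes $J$ on $\Uad^\eta$. For $\zeta\in L^2(\Omega)$,
let $\ou+w_\zeta$ be a minimizer for $e=(-\zeta,0)$. Then
\begin{equation}\label{Tilt}
 \|w_\zeta\|_1\le\varrho\|\zeta\|_2^\theta,\qquad
 (\zeta,y_u-y_{\ou+w_\zeta})\le J(u)-J(\ou),\quad\forall u\in\Uad^\eta.
\end{equation}

We first prove \textbf{(G.$q$)}. As before, it suffices to consider $v\in\mV$ with
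$0<m=\|v\|_1\le m_0$, where $m_0\le1$ is small. In particular, we may assume $\|v\|_2\le\eta$.
Put $\varepsilon=c_0m^{1/\theta}$, where $c_0\in(0,1]$ and $\varrho c_0^\theta\le1/8$. For an arbitrary
integer $k\ge1$, take $g$ and $\hat v$ from Lemma~\ref{LemSign}. Lemma~\ref{LemSmooth} with
$r=c_1m/k$ and a small fixed $c_1$ gives $h=S^*\xi$ such that
\[
 |h|\le1,\qquad(h,\hat v)\ge\frac{3m}8,\qquad0<\|\xi\|_2\le Ck^2m^{-3/2}.
\]
Let $\zeta=\varepsilon\xi/\|\xi\|_2$, so that $\|w_\zeta\|_1\le m/8$. By \eqref{Lin2} and \eqref{Lin},
\[
 (\xi,y_{\ou+\hat v}-y_{\ou+w_\zeta})=\big(h,\mA(y_{\ou+\hat v}-y_{\ou+w_\zeta})\big)
 \ge(h,\hat v-w_\zeta)-Cm^2\ge\frac m8
\]
if $m_0$ is small. Now \eqref{Tilt} with $u=\ou+\hat v$ and \eqref{Lin3} yield
\[
 \varepsilon m^{5/2}k^{-2}\le CQ(\hat v)\le C_1\big(Q(v)+m^2k^{-4}\big),
\]
with $C_1\ge1$ independent of $v$ and $k$. Choose the least $k$ with
$k^2\ge2C_1/(\varepsilon m^{1/2})$. Then the last term is absorbed, and
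$Q(v)\ge c\,\varepsilon^2m^3\ge c\,m^{2/\theta+3}$.

Next let $u=\ou+v\in\Uad^\eta$ with $v\ne0$, and put $\Lambda=J(u)-J(\ou)$ and $d=\|y_u-\oy\|_2>0$. We
apply to the states a duality argument of the type used in \cite{DL}. For $\zeta=t(y_u-\oy)/d$ with $t>0$,
\eqref{Tilt} gives $td-Ct^{1+\theta}\le\Lambda$. Choosing $Ct^\theta=d/2$, we find
$d\le C\Lambda^{\theta/(1+\theta)}$. Since $\Lambda$ is bounded, \eqref{Lin2} and \eqref{Lin3} imply
\[
 c\|v\|_1^{2/\theta+3}\le Q(v)\le\Lambda+Cd^2\le C\Lambda^{2\theta/(1+\theta)},
\]
which proves (b).
\end{proof}

\subsection{Sharpness of the exponents}

In both examples, $A=-\Delta$, $f=0$, $\alpha=0$, $\beta=1$, and $L(x,y)=\frac12(y-y_d(x))^2$ with
$y_d\in L^2(\Omega)$. Then $S=S^*$ and \textbf{(SOC)} holds. For a KKT point $u_e=\ou+v$, formula
\eqref{Xi} reads $\xi=e_J+S(v+e_y)$. Since \eqref{VI} implies $(\xi,Sv)\le0$, we have
$\|\xi\|_2\le C\|e\|_E$. The symbol $\asymp$ denotes two-sided estimates up to constants.

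The first example shows that the exponent $2s/(4+s)$ is optimal for every $s\in(0,1)$, that
\eqref{Meas} is not necessary for H\"older stability, and that H\"older stability may fail although
\textbf{(SOC)} holds and $\ovp\ne0$ a.e.

\begin{Example}\label{ExBlocks}
Let $\Omega=(0,1)$. For $j\ge1$, divide $I_j=(2^{-j},2^{1-j})$ into $4n_j$ intervals of equal length
$r_j$. Let $\sigma$ take the values $1,-1,-1,1$ on each successive group of four intervals. Put
$D=\{\sigma=-1\}$, $\ou=\chi_D$, and $v_j=\sigma\chi_{I_j}\in\mV$. On each group, $v_j$ is orthogonal
to affine functions. Hence $|Sv_j|\le r_j^2\chi_{I_j}$, and
\[
 \|v_j\|_1=2^{-j},\qquad\|Sv_j\|_2\le\varepsilon_j:=2^{-j/2}r_j^2.
\]
Choose $\varphi_j\in C^\infty(\R)$ vanishing outside $I_j$, with $\sigma\varphi_j>0$ a.e.\ in $I_j$,
$\|\varphi_j''\|_2\le\varepsilon_j$, and $\|\varphi_j\|_\infty\le2^{-j^2}$. Let
$\ovp=\sum_j\varphi_j$ and $y_d=S\ou+\ovp''$. Then $\ou$ solves \eqref{P} with adjoint state $\ovp$,
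and \eqref{Meas} fails for every $\gamma>0$. As $\ovp+S\varphi_j''=\ovp-\varphi_j$ vanishes on $I_j$,
the control $\ou+v_j$ is a KKT point for
\[
 e_j=(\varphi_j''-Sv_j,0),\qquad\|e_j\|_E\le2\varepsilon_j.
\]
Given $s\in(0,1)$, take $n_j=\lceil2^{j(1/s-1)}\rceil$. Then
\[
 \omega(\chi_D,r)\le2\sum_j\min\{2^{-j},n_jr\}\le Cr^s,\qquad
 \varepsilon_j\asymp2^{-j(4+s)/(2s)}.
\]
So \textbf{(P.$s$)} holds, and $\ou$ is $\theta$-stable precisely for $\theta\le2s/(4+s)$. If instead
$n_j=2^{j^2}$, then $\ou$ is not $\theta$-stable for any $\theta$.
\end{Example}

By Theorem~\ref{ThmNec}, Lipschitz stability implies \textbf{(G.$q$)} with $q=7/2$. The second example
shows that no smaller $q$ works for all Lipschitz domains.

\begin{Example}\label{ExCantor}
Fix $\lambda\in(0,1)$. Let $Z\subset[0,1]$ be the middle Cantor set with two pieces of ratio
$\tau=2^{-1/(1-\lambda)}$, whose dimension is $1-\lambda$. For $0<r\le1$, the open $r$-neighborhood of
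$Z$ has measure $\asymp r^\lambda$. Its components have length at most $Mr$, where $M=2+2/(1-2\tau)$,
because a construction interval of length $\tau^j$ has a central gap of length $(1-2\tau)\tau^j$.
Consider the Lipschitz domain
\[
 \Omega=\{x\in\R^2:M\dist(x_1,Z)<x_2<M\}.
\]
The sets $\Omega_r=\Omega\cap\{x_2<r\}$ satisfy $|\Omega_r|\asymp r^{1+\lambda}$ for $0<r\le M$. The
horizontal section of $\Omega$ at height $x_2$ consists of intervals of length at most $x_2$. Therefore
$\pi\|\psi/x_2\|_2\le\|\nabla\psi\|_2$ for all $\psi\in H^1_0(\Omega)$.

Let $h=S\xi$, $p\in\{2,3\}$, and $\rho=x_2+t$ with $t>0$. Testing $-\Delta h=\xi$ with $h\rho^{2-2p}$
gives
\[
 (\xi,h\rho^{2-2p})=\|\nabla(h\rho^{1-p})\|_2^2-(p-1)^2\|h\rho^{-p}\|_2^2
 \ge(\pi^2-4)\|h\rho^{-p}\|_2^2.
\]
Using the Cauchy--Schwarz inequality and letting $t\to0$, we obtain
\begin{equation}\label{Rellich}
 \|x_2^{-p}S\xi\|_2\le\|x_2^{2-p}\xi\|_2,\quad p\in\{2,3\}.
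\end{equation}
Put $\phi=x_2^{(1+\lambda)/2}$ and $y_d=-\phi$. Then $\ou=0$ solves \eqref{P}, with $\ovp=S\phi>0$.

We claim that $\ou$ is $1$-stable. A KKT point $u_e$ has adjoint state $\varphi=S(\phi+\xi)$ with
$\|\xi\|_2\le C\|e\|_E$, and $0\le u_e\le\chi_U$ for $U=\{\varphi\le0\}$. Testing
$-\Delta\varphi=\phi+\xi$ with $\min\{1,\max\{-\varphi,0\}/t\}$ and letting $t\to0$ gives
$\int_{\{\varphi<0\}}(\phi+\xi)\,dx\le0$. Since $\varphi\in H^2_{\rm loc}(\Omega)$, we also have
$\phi+\xi=0$ a.e.\ on $\{\varphi=0\}$. At least half of $U$ lies outside $\Omega_r$ when
$|\Omega_r|=|U|/2$. Hence
\[
 c|U|^{3/2}\le\int_U\phi\,dx\le\|\xi\|_2|U|^{1/2},
\]
and so $\|u_e\|_1\le|U|\le C\|e\|_E$, as claimed.

On the other hand, let $v=\chi_{\Omega_r}$ with $r\le1$, and $m=\|v\|_1\asymp r^{1+\lambda}$. Since
$\phi/x_2\in L^2(\Omega)$, estimate \eqref{Rellich} with $p=3$ gives $\ell(v)\le Cr^3m^{1/2}$. The case
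$p=2$ gives, by duality, $\|Sv\|_2\le\|x_2^2v\|_2\le r^2m^{1/2}$. Therefore
\[
 J(\ou+v)-J(\ou)\le Q(v)\le Cm^{\frac12+\frac3{1+\lambda}}.
\]
Thus \textbf{(G.$q$)} fails for $q<\frac12+\frac3{1+\lambda}$, and this bound tends to $7/2$ as
$\lambda\to0$.
\end{Example}

\subsection*{Conclusion}

H\"older stability under linear $L^2$-perturbations forces the growth condition \textbf{(G.$q$)}. Under
\textbf{(SOC)} and for uniformly separated bounds, it is equivalent to the bang-bang property together
with finite fractional perimeter of $\{\ou=\beta\}$. These equivalences concern the existence of a
H\"older exponent. For an individual problem, our results bound the best exponent from both sides but
do not determine it. We have not shown that the order $2/\theta+3/2$ is optimal for a fixed
$\theta<1$ or on smooth domains, nor that the order $4\theta/(4+3\theta)$ in Theorem~\ref{ThmMain} is
optimal.

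\begin{thebibliography}{99}

\bibitem{Cas}{\sc E. Casas}.
{\em Second order analysis for bang-bang control problems of PDEs},
SIAM J. Control Optim., 50 (2012), pp.~2355--2372.

\bibitem{CDJ}{\sc E. Casas, A. Dom\'inguez Corella, N. Jork}.
{\em New assumptions for stability analysis in elliptic optimal control problems},
SIAM J. Control Optim., 61 (2023); numbering as in arXiv:2205.03813.

\bibitem{CWW}{\sc E. Casas, D. Wachsmuth, G. Wachsmuth}.
{\em Sufficient second-order conditions for bang-bang control problems},
SIAM J. Control Optim., 55 (2017), pp.~3066--3090.

\bibitem{vD}{\sc N. von Daniels}.
{\em Tikhonov regularization of control-constrained optimal control problems},
arXiv:1704.05797.

\bibitem{DJV}{\sc A. Dom\'inguez Corella, N. Jork, V. Veliov}.
{\em Stability in affine optimal control problems constrained by semilinear elliptic partial
differential equations}, ESAIM Control Optim. Calc. Var., 28 (2022), article~79.

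\bibitem{DL}{\sc A. Dom\'inguez Corella, T.~M. L\^e}.
{\em On the growth of nonconvex functionals at strict local minimizers}, arXiv:2409.01833.

\bibitem{DW}{\sc A. Dom\'inguez Corella, G. Wachsmuth}.
{\em Stability and genericity of bang-bang controls in affine problems}, arXiv:2307.05418.

\bibitem{FJ}{\sc F. Fuica, N. Jork}.
{\em On quantitative sufficient second-order optimality conditions for elliptic optimal control
problems}, arXiv:2608.14525.

\bibitem{HR}{\sc C.~R. Hobby, J.~R. Rice}.
{\em A moment problem in $L_1$ approximation}, Proc. Amer. Math. Soc., 16 (1965), pp.~665--670.

\bibitem{HW}{\sc T. Hohage, F. Weidling}.
{\em Characterizations of variational source conditions, converse results, and maxisets of spectral
regularization methods}, SIAM J. Numer. Anal., 55 (2017), pp.~598--620.

\bibitem{Ouh}{\sc E.~M. Ouhabaz}.
{\em Analysis of Heat Equations on Domains}, Princeton University Press, Princeton, NJ, 2005.

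\bibitem{QW}{\sc N.~T. Qui, D. Wachsmuth}.
{\em Stability for bang-bang control problems of partial differential equations},
Optimization, 67 (2018); numbering as in arXiv:1707.03698.

\bibitem{ST}{\sc A.~H. Stone, J.~W. Tukey}.
{\em Generalized ``sandwich'' theorems}, Duke Math. J., 9 (1942), pp.~356--359.

\bibitem{Tro}{\sc F. Tr\"oltzsch}.
{\em Optimal Control of Partial Differential Equations. Theory, Methods and Applications},
American Mathematical Society, Providence, RI, 2010.

\bibitem{Vis}{\sc A. Visintin}.
{\em Strong convergence results related to strict convexity},
Comm. Partial Differential Equations, 9 (1984), pp.~439--466.

\end{thebibliography}
\end{document}
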